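# Multiple $b$-Burst Deletions Have Zero-Rate Threshold $1-(2+o(1))q^{-b}$ as $q^b\to\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Kong, Yaakobi and Duman bounded the size of $q$-ary codes that correct $t$ bursts of exactly $b$ deletions. For fixed $q$ and $b$, their bounds stay exponential in the length when the bursts remove a constant fraction of the symbols close to one. We study the deleted fraction $\delta^*(q,b)$ beyond which exponentially large codes cease to exist. We first show that $\delta^*(q,b)$ equals the threshold for ordinary deletions over an alphabet of size $k=q^b$. We then prove that $\delta^*(q,b)=1-(2+o(1))/k$ as $k\to\infty$. The main step is a lower bound: every sufficiently long $k$-ary code of fixed positive rate has two codewords with a common subsequence of relative length $(2-o_k(1))/k$. Earlier results give the constant $4-2\sqrt2\approx1.17$ in place of $2$, and the codes of Bukh, Guruswami and Håstad show that $2$ is best possible. The error term comes from Ramsey's theorem and tends to zero very slowly.

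## I. Introduction

A storage or communication system that loses synchronization often loses several consecutive symbols at once. This has led to a large literature on burst deletions, most of it for a constant number of bursts.

This paper treats the opposite regime, in which the number of bursts is proportional to the length. The first question there is how much of a codeword may be deleted before the rate is forced to zero. The answer marks the range in which exponential upper bounds on the code size can be replaced by subexponential ones.

We review what is known and then state our results.

### A. Previous Work and Relevant Results

Let $\Sigma_q=\{0,\dots,q-1\}$ with $q\ge2$. For $\mathbf x\in\Sigma_q^n$, let $D_t^b(\mathbf x)$ be the set of sequences left after removing $t$ disjoint blocks of $b$ consecutive symbols. A code is *$(t,b)$-burst-deletion-correcting* if these sets are disjoint for distinct codewords. The largest size of such a code in $\Sigma_q^n$ is denoted by $M_q(n,(t,b))$. For $0\le\delta<1$, put
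$$
R_{q,b}(\delta)=\limsup_{n\to\infty}\frac1n\log_q M_q\bigl(n,(\lfloor\delta n/b\rfloor,b)\bigr),
\qquad
\delta^*(q,b)=\sup\{\delta: R_{q,b}(\delta)>0\}.
$$
We call $\delta^*(q,b)$ the *zero-rate threshold*.

Upper bounds on $M_q(n,(t,b))$ go back to Levenshtein [2] for $b=1$, and Schoeny *et al.* [3] gave a non-asymptotic bound for one binary burst. Wang, Kong, Yaakobi and Duman [1] proved linear programming, sphere-packing and combinatorial bounds for general $t$ and $b$. For fixed $q$, $b$ and $\delta>1-1/q$, none of them improves on the trivial bound $q^{n-tb}$ (see Remark 2). They also observed that a burst-deletion-correcting code is an ordinary deletion-correcting code over $q^b$ letters [1, Remark 3].

The threshold has been studied for $b=1$. Matching only the most frequent letter shows that $\delta^*(k,1)\le1-1/k$. Bukh, Guruswami and Håstad [4] constructed codes of positive rate which prove that
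$$
\delta^*(k,1)\ge1-\frac{2}{k+\sqrt k}\qquad\text{for every }k\ge2. \tag{1}
$$
Guruswami, He and Li [5] proved that $\delta^*(2,1)<1/2$. Hamai [6] recently showed that $\delta^*(2,1)=\sqrt2-1$, so (1) is an equality for $k=2$.

Restricting a $k$-ary code of constant composition to its two most frequent letters and applying Hamai's theorem gives
$$
\delta^*(k,1)\le1-\frac{4-2\sqrt2}{k}. \tag{2}
$$
We know of no better upper bound for $k\ge3$. For large $k$, the quantity $k(1-\delta^*(k,1))$ was thus known only to lie between about $1.17$ and $2$.

### B. Our Results

We prove the following.

- For all $q\ge2$ and $b\ge1$, we have $\delta^*(q,b)=\delta^*(q^b,1)$ (Theorem 1). Allowing bursts to start at arbitrary positions, and not only at block boundaries, does not change the threshold.

- Suppose that every common subsequence of two periodic sequences has length at most $c$ times the total length that it spans, plus a constant. Then the number of letters with frequency at least $(1+\varepsilon)c$ in both sequences is bounded in terms of $\varepsilon$ alone (Theorem 2). This is our main technical result.

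- For every $0<\varepsilon\le1$ there is $N(\varepsilon)$ such that, for all $q$ and $b$, with $k=q^b$,
$$
1-\frac{2}{k+\sqrt k}\le\delta^*(q,b)\le1-\frac{2}{(1+\varepsilon)k+2N(\varepsilon)}
$$
(Theorem 3). Hence $\delta^*(q,b)=1-(2+o(1))q^{-b}$ as $q^b\to\infty$. This covers a fixed alphabet with growing $b$, and also ordinary deletions with growing $q$.

The block length always tends to infinity first. Our $N(\varepsilon)$ is a hypergraph Ramsey number, so the upper bound improves on (2) only when $q^b$ is very large. Table I lists the bounds.

**Table I.** Bounds on $1-\delta^*(q,b)$, where $k=q^b$.

| Parameter regime | Bound | Reference |
|---|---|---|
| $b=1$ | $\le 2/(k+\sqrt k)$ | [4] |
| $q=2,\ b=1$ | $=2-\sqrt2$ | [4], [6] |
| any $q,b$ | $\ge(4-2\sqrt2)/k$ | [6] with [1, Remark 3] |
| any $q,b$ | $\le 2/(k+\sqrt k)$ | Theorem 1 with [4] |
| $k\to\infty$ | $\ge(2-o(1))/k$ | Theorem 3 |

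Several ingredients come from earlier work. Comparing a common subsequence with its span is an idea of [4]. Applying the pigeonhole principle to short records of codewords is used in [5] and [6]. The function $\Phi$ of Section IV is a version of the cocycles used in last-passage percolation [7]. Our use of Ramsey's theorem resembles the extraction of spreading models in Banach spaces [8].

Section II fixes notation. Section III compares bursts with ordinary deletions. Section IV proves the theorem on periodic sequences, and Section V derives the bound on the threshold. Section VI lists open questions.

## II. Notations

We write $[i:j]=\{i,\dots,j\}$ and $[n]=[1:n]$. A *substring* of $\mathbf x$ is a block $\mathbf x_{[i:j]}$ of consecutive symbols. The length of a longest common subsequence of $\mathbf x$ and $\mathbf y$ is $\operatorname{LCS}(\mathbf x,\mathbf y)$. We put $(z)_+=\max\{z,0\}$.

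A sequence $\mathbf y$ of length $n-tb$ lies in $D_t^b(\mathbf x)$ exactly when there is an increasing map $\pi:[n-tb]\to[n]$ with
$$
y_i=x_{\pi(i)}\quad\text{and}\quad\pi(i)\equiv i\pmod b\qquad\text{for all }i. \tag{3}
$$
Property (3) passes to prefixes of $\mathbf y$. Hence a code that corrects $t$ bursts also corrects fewer, and $R_{q,b}$ is nonincreasing.

Let $\mathbb T=\mathbb R/\mathbb Z$. Measures on $\mathbb T$ are Borel measures, and we identify them with $1$-periodic measures on $\mathbb R$. The Lebesgue measure of a subset $E$ of $\mathbb T$ or $\mathbb T^2$ is $|E|$. An *arc* is a closed interval of $\mathbb T$.

Besides (1), we use the following classical results.

- *Ramsey's theorem* [9]. For all positive integers $s,h,\chi$ there is $N$ such that every coloring of the $s$-subsets of an $N$-set with $\chi$ colors has an $h$-set all of whose $s$-subsets have the same color.
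- *Birkhoff's ergodic theorem* and the *ergodic decomposition* of a stationary measure [10].
- *Kingman's theorem* [11]. If $U$ preserves a probability measure, $0\le Z_h\le Ch$ for a constant $C$, and $Z_{h+h'}\ge Z_h+Z_{h'}\circ U^h$ for all $h,h'$, then $Z_h/h$ converges almost surely and in mean.

## III. Burst Deletions and Ordinary Deletions

A burst that starts inside a block of length $b$ joins parts of two different blocks. We make this effect negligible by repeating each block.

**Theorem 1.** *Let $k=q^b$, let $0<\delta<1$, and let $r\ge2/\delta$ be an integer. Then*
$$
R_{q,b}(\delta)\le R_{k,1}(\delta)\qquad\text{and}\qquad R_{q,b}(\delta-2/r)\ge R_{k,1}(\delta)/r .
$$
*In particular, $\delta^*(q,b)=\delta^*(k,1)$.*

*Proof.* Identify $\Sigma_k$ with $\Sigma_q^b$.

The first inequality is the observation in [1, Remark 3]. Take a $(t,b)$-burst-deletion-correcting code of large length $n$, with $t=\lfloor\delta n/b\rfloor$, and let $m=\lfloor n/b\rfloor$. At least a $q^{-b}$ fraction of the codewords agree in their last $n-mb$ symbols. Remove these symbols and read the rest as sequences in $\Sigma_k^m$. Deleting a letter of $\Sigma_k$ is a burst deletion, so the new code corrects $t\ge\lfloor\delta m\rfloor$ deletions.

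For the second inequality, let $\mathcal C\subseteq\Sigma_k^m$ correct $\lfloor\delta m\rfloor$ deletions. Distinct codewords then satisfy $\operatorname{LCS}(\mathbf x,\mathbf x')<(1-\delta)m$. Replace each letter of each codeword by a *segment* made of $r$ copies of that letter. This gives a code of the same size in $\Sigma_q^{brm}$. We claim that it corrects $t=\lfloor(\delta-2/r)rm\rfloor$ bursts.

Suppose that the images of distinct $\mathbf x,\mathbf x'\in\mathcal C$ both produce $\mathbf y$, through maps $\pi,\pi'$ as in (3). Cut $\mathbf y$ into $rm-t\ge(1-\delta)rm+2m$ blocks of length $b$. Call a block *clean* if $\pi$ sends it into a single segment $i$ and $\pi'$ sends it into a single segment $i'$. Each boundary between segments spoils at most one block, so at least $(1-\delta)rm$ blocks are clean. By the congruence in (3), a clean block equals both $x_i$ and $x'_{i'}$.

Along the clean blocks, $i$ and $i'$ are nondecreasing, and each takes any given value at most $r$ times. If we keep the clean blocks numbered $1,r+1,2r+1,\dots$, both indices become strictly increasing. Thus $\operatorname{LCS}(\mathbf x,\mathbf x')\ge(1-\delta)m$, a contradiction.

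Letting $r\to\infty$ gives the equality of the thresholds. ∎

## IV. Properties of Periodic Sequences with Short Common Subsequences

This section shows that when common subsequences are short, only a few letters can be frequent.

**Definition 1.** Let $c>0$. Two bi-infinite sequences $\mathbf x,\mathbf y$ are *$c$-separated* if there is a constant $c_0$ such that
$$
\operatorname{LCS}(\mathbf x',\mathbf y')\le c\,(|\mathbf x'|+|\mathbf y'|)+c_0
$$
for all finite substrings $\mathbf x'$ of $\mathbf x$ and $\mathbf y'$ of $\mathbf y$.

Matching a single letter shows that no letter has frequency above $2c$ in both sequences. For all but boundedly many letters, the factor $2$ can almost be removed.

**Theorem 2.** *For every $0<\varepsilon\le1$ there is an integer $N(\varepsilon)$ with the following property. If $\mathbf x$ and $\mathbf y$ are periodic and $c$-separated, then fewer than $N(\varepsilon)$ letters have frequency at least $(1+\varepsilon)c$ in both.*

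**Example 1.** Let $x_i=i\bmod k$ and $y_j=-j\bmod k$. A match requires $k\mid i+j$, so $i+j$ grows by at least $k$ between consecutive matches. The sequences are therefore $(1/k)$-separated, and all $k$ letters have frequency exactly $c=1/k$. So Theorem 2 fails for $\varepsilon=0$.

The proof uses two ways of building a common subsequence. In the first, a dense cluster of a letter in one sequence is matched with an average stretch of the other. This forces dense clusters to be plentiful (Lemma 3). In the second, a dense cluster is matched with a dense cluster. This forces the clusters of different letters to overlap (Lemma 5). Density can be measured relative to any set of reference letters, and two suitable reference sets will give contradictory conclusions.

Throughout the section, fix $\theta$ such that $1/\theta$ is a positive integer and $4\theta\le\varepsilon$.

### A. A Continuous Formulation

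**Definition 2.** A *system* on a finite set $\mathcal A$ of letters consists of a continuous function $\Phi:\mathbb R^2\to\mathbb R$ and atomless measures $P_a^1,P_a^2$ on $\mathbb T$, for $a\in\mathcal A$, with the following properties.

1. $\Phi$ is nondecreasing in each variable, and $\Phi(u+1,v)=\Phi(u,v+1)=\Phi(u,v)+1$.
2. Each $P_a^\sigma$ has total mass $1+4\theta\le2$, and the measures $P_a^1$ are mutually singular.
3. For all $a\in\mathcal A$, $u\le u'$ and $v\le v'$,
$$
\Phi(u',v')-\Phi(u,v)\ge\min\{P_a^1[u,u'],\,P_a^2[v,v']\}. \tag{4}
$$

We call $\sigma\in\{1,2\}$ the *side*. For nonempty $S\subseteq\mathcal A$, let $P_S^\sigma$ be the average of $P_a^\sigma$ over $a\in S$.

**Lemma 1.** *Let $\mathbf x,\mathbf y$ be periodic and $c$-separated. Then there is a system on the set of letters that have frequency at least $(1+\varepsilon)c$ in both.*

*Proof.* Let $L$ be a common period. For integers $i,j$, define
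$$
\Phi_0(i,j)=\sup_{i_0\le i,\ j_0\le j}\Bigl(c(i_0+j_0)+\operatorname{LCS}\bigl(\mathbf x_{[i_0+1:i]},\mathbf y_{[j_0+1:j]}\bigr)\Bigr).
$$
This is at most $c(i+j)+c_0$, so it is finite. It is nondecreasing in each variable, and it grows by $cL$ when either variable grows by $L$. If $x_i=y_j$, then $\Phi_0(i,j)\ge\Phi_0(i-1,j-1)+1$.

Cut each square $[i-1,i]\times[j-1,j]$ along the diagonal from $(i-1,j-1)$ to $(i,j)$, and extend $\Phi_0$ affinely to both triangles. The extension is continuous and nondecreasing in each variable. On a square with $x_i=y_j$, its derivative along the vector $(1,1)$ is at least $1$.

Let $X_a$ be the union of the intervals $[i-1,i)$ with $x_i=a$, and define $Y_a$ in the same way from $\mathbf y$. Given $u\le u'$ and $v\le v'$, put
$$
h=\min\{|X_a\cap[u,u']|,\ |Y_a\cap[v,v']|\}.
$$
Start at $(u,v)$. Move along $(1,1)$ while in $X_a\times Y_a$. Otherwise advance a coordinate that lies outside its set until it enters that set. Stop when the diagonal moves have advanced each coordinate by $h$ in total. The path stays in $[u,u']\times[v,v']$, so $\Phi_0(u',v')-\Phi_0(u,v)\ge h$.

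Set $\Phi(u,v)=\Phi_0(Lu,Lv)/(cL)$. The measures $I\mapsto|X_a\cap LI|/(cL)$ and $I\mapsto|Y_a\cap LI|/(cL)$ satisfy (4), and have mass at least $1+\varepsilon$ per period. Scaling each of them down to mass $1+4\theta$ preserves (4). ∎

We may change the coordinate on each side by an increasing homeomorphism $w$ with $w(u+1)=w(u)+1$. Transporting $\Phi$ and the measures gives a system again. The next lemma chooses coordinates adapted to a set of reference letters.

**Lemma 2.** *For every nonempty $S\subseteq\mathcal A$ there are coordinates in which*
$$
P_S^\sigma(E)\le8|E| \tag{5}
$$
*for both $\sigma$ and all Borel sets $E\subseteq\mathbb T$, and in which, for all $u\le u'$ and $v\le v'$,*
$$
\int_0^1\bigl(\Phi(u',z)-\Phi(u,z)\bigr)dz\le2(u'-u),\qquad
\int_0^1\bigl(\Phi(z,v')-\Phi(z,v)\bigr)dz\le2(v'-v). \tag{6}
$$

*Proof.* For a pair $V=(V^1,V^2)$ of probability measures on $\mathbb T$, define a pair $KV$ by
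$$
(KV)^1[u,u']=\int_{\mathbb T}\bigl(\Phi(u',z)-\Phi(u,z)\bigr)dV^2(z),\qquad
(KV)^2[v,v']=\int_{\mathbb T}\bigl(\Phi(z,v')-\Phi(z,v)\bigr)dV^1(z).
$$
The integrands are periodic in $z$. By continuity and property 1, $KV$ is a pair of atomless probability measures.

Let $V^\sigma$ be the average of Lebesgue measure and $P_S^\sigma/(1+4\theta)$, and put
$$
W=\sum_{j\ge0}2^{-j-1}K^jV .
$$
Then $KW\le2W$ and $W^\sigma\ge V^\sigma/2\ge P_S^\sigma/8$. Each $W^\sigma$ is an atomless probability measure with full support. Take its distribution function as the new coordinate on side $\sigma$. Then $W^\sigma$ becomes Lebesgue measure, and the two inequalities become (6) and (5). ∎

We call these the *$S$-coordinates*.

### B. Dense Clusters of a Letter

In this subsection we fix $S$ and work in the $S$-coordinates. For $a\in\mathcal A$ and $\ell>0$, let
$$
F_a(\ell)=\max_{\sigma\in\{1,2\}}\ \max_u\ P_a^\sigma[u,u+\ell].
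$$
This function is positive, continuous, nondecreasing and subadditive.

**Lemma 3.** *For all $a\in\mathcal A$ and $\ell>0$, the following hold.*

*(i) $F_a(\theta\ell)\le(1-\theta)F_a(\ell)$.*

*(ii) On each side $\sigma$, the set $\{u\in\mathbb T:P_a^\sigma[u,u+\ell]\ge\theta^2F_a(\ell)\}$ has measure at least $2\theta\ell/F_a(\ell)$.*

*Proof.* We first prove a claim, for any $\ell>0$. If some interval of length at most $\theta\ell$ has $P_a^\sigma$-mass at least $\lambda$, then on the other side $\sigma'$,
$$
\int_0^1\bigl(P_a^{\sigma'}[v,v+\ell]-\lambda\bigr)_+\,dv\ge2\theta\ell. \tag{7}
$$
By symmetry, let $\sigma=1$, and let the interval be $[u,u']$. Since $\Phi(u',v)-v$ is periodic in $v$, we have $\int_0^1(\Phi(u',v+\ell)-\Phi(u',v))\,dv=\ell$. Hence (4) and (6) give
$$
\int_0^1\min\{\lambda,P_a^2[v,v+\ell]\}\,dv\le\int_0^1\bigl(\Phi(u',v+\ell)-\Phi(u,v)\bigr)dv\le\ell+2\theta\ell .
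$$
Subtracting this from $\int_0^1P_a^2[v,v+\ell]\,dv=(1+4\theta)\ell$ proves (7).

For (i), take $\lambda=F_a(\theta\ell)$. For $0\le z\le F_a(\ell)$ we have $(z-\lambda)_+\le z\,(1-\lambda/F_a(\ell))$. So (7) yields $2\theta\ell\le2\ell\,(1-\lambda/F_a(\ell))$, which is (i).

For (ii), take $\lambda=\theta^2F_a(\ell)$. By subadditivity, one side has an interval of length $\theta^2\ell$ and mass at least $\lambda$. By (7) with $\theta\ell$ in place of $\ell$, the other side has an interval of length $\theta\ell$ and mass at least $\lambda$. Therefore (7) holds for $\ell$ on both sides. Its integrand is at most $F_a(\ell)$ and vanishes outside the set in (ii). ∎

We need the following form of Vitali's covering lemma.

**Lemma 4.** *Let $P$ be a measure on $\mathbb T$ of mass at most $2$, and let $\Lambda>0$. Consider a family of arcs $I$ with $P(I)\ge\Lambda|I|$, whose lengths take finitely many values in $(0,1/3)$. Then there is a finite disjoint subfamily, of total length at most $2/\Lambda$, whose concentric triples cover every arc of the family.*

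*Proof.* Repeatedly choose a longest arc that is disjoint from those already chosen. The process ends because the lengths are bounded below. Every arc meets a chosen arc that is at least as long, and so lies in its triple. The chosen arcs are disjoint, so $\Lambda$ times their total length is at most $2$. ∎

Fix the constants
$$
\Delta=10^4\theta^{-14},\qquad \kappa=\theta^5\Delta^{-1/2}=\theta^{12}/100,\qquad \Delta_*=\Delta\theta^{-j_0},
$$
where $j_0$ is the least positive integer with $(1-\theta)^{j_0}\le\theta^2\kappa/16$. They depend only on $\theta$.

**Definition 3.** A letter $a$ is *sharp* if $F_a(\ell)>\Delta\ell$ for some $\ell>0$. To each sharp letter we attach the following data.

- A length $\ell_a\in(0,1)$ with $F_a(\ell_a)=\Delta\ell_a$. It exists by continuity, because $F_a(\ell)\le4\ell$ for $\ell\ge1$. We call $\lambda_a=\Delta\ell_a$ the *cluster mass*. Since $\lambda_a\le2$, we have $\ell_a<1/3$.
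- For each side, a Borel set $B_a^\sigma\subseteq\mathbb T$ of measure exactly $2\theta/\Delta$ such that $P_a^\sigma[u,u+\ell_a]\ge\theta^2\Delta\ell_a$ for all $u\in B_a^\sigma$. It exists by Lemma 3(ii).
- For each side, the function $\rho_a^\sigma(u)=P_a^\sigma[u,u+\ell_a']/\ell_a'$, where $\ell_a'=\theta^{j_0}\ell_a$. It satisfies $0\le\rho_a^\sigma\le\Delta_*$ and $\int_{\mathbb T}\rho_a^\sigma\le2$.

Sharp letters $a,a'$ are *linked on side $\sigma$* if $|B_a^\sigma\cap B_{a'}^\sigma|\ge\theta^3\Delta^{-3/2}$. Every sharp letter is linked to itself on both sides.

**Lemma 5.** *The following hold.*

*(i) Fewer than $\Delta$ letters are not sharp.*

*(ii) Among any $3\Delta\theta^{-4}$ sharp letters, two distinct ones are linked on some side.*

*(iii) For each sharp $a$ and each side $\sigma$, there is a union $E$ of at most $2/(\theta^2\lambda_a)$ arcs such that $P_S^\sigma(E)<\kappa/2$, while $P_{a'}^\sigma(E)\ge\kappa$ for every $a'$ that is linked to $a$ on side $\sigma$ and has $\lambda_{a'}\le\lambda_a$.*

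*(iv) If $a$ is sharp and $E$ is a union of at most $2/(\theta^2\lambda_a)$ arcs, then $\bigl|P_a^\sigma(E)-\int_E\rho_a^\sigma\bigr|\le\kappa/8$ on each side.*

*Proof.* (i) If $a$ is not sharp, then $P_a^1(E)\le\Delta|E|$ for all $E$. So any set that carries $P_a^1$ has measure greater than $1/\Delta$. The measures $P_a^1$ are carried by disjoint sets.

(ii) Let $h=3\Delta\theta^{-4}$, and let $\Omega\subseteq\mathbb T^2$ be the union of the sets $B_a^1\times B_a^2$ over the $h$ given letters. For fixed $d$, the function $u\mapsto\Phi(u,u+d)$ is the distribution function of a measure of mass $2$ on $\mathbb T$. If $(u,u+d)\in B_a^1\times B_a^2$, then by (4) this measure gives the arc $[u,u+\ell_a]$ mass at least $\theta^2\Delta\ell_a$. Applying Lemma 4 and integrating over $d$, we obtain
$$
|\Omega|\le\frac{6}{\theta^2\Delta}.
$$
The measures of the $h$ product sets add up to $h(2\theta/\Delta)^2=12/(\theta^2\Delta)$. By Bonferroni's inequality, the measures of their pairwise intersections add up to at least $6/(\theta^2\Delta)$. Hence some $a\ne a'$ satisfy
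$$
|B_a^1\cap B_{a'}^1|\cdot|B_a^2\cap B_{a'}^2|\ge\frac{12}{\theta^2\Delta h^2}>\frac{\theta^6}{\Delta^3}.
$$
One of the two factors is at least $\theta^3\Delta^{-3/2}$.

(iii) Apply Lemma 4 to $P_a^\sigma$ and the arcs $[u,u+\ell_a]$ with $u\in B_a^\sigma$, taking $\Lambda=\theta^2\Delta$. Let $E$ be the union of the triples. There are at most $2/(\theta^2\lambda_a)$ of them, and $|E|\le6/(\theta^2\Delta)$. By (5),
$$
P_S^\sigma(E)\le\frac{48}{\theta^2\Delta}=0.48\,\kappa .
$$
Let $a'$ be as in the statement, so that $\ell_{a'}\le\ell_a$, and put $B=B_a^\sigma\cap B_{a'}^\sigma$. For $u\in B$, the arc $[u,u+\ell_{a'}]$ lies in $E$. By Fubini's theorem,
$$
\ell_{a'}P_{a'}^\sigma(E)\ge\int_BP_{a'}^\sigma[u,u+\ell_{a'}]\,du\ge\theta^2\Delta\ell_{a'}\cdot\theta^3\Delta^{-3/2}=\kappa\,\ell_{a'} .
$$

(iv) For a single arc $[u,u']$,
$$
\int_u^{u'}\rho_a^\sigma-P_a^\sigma[u,u']=\frac1{\ell_a'}\int_0^{\ell_a'}\bigl(P_a^\sigma[u',u'+z]-P_a^\sigma[u,u+z]\bigr)dz .
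$$
The right side has absolute value at most $F_a(\ell_a')$. Applying Lemma 3(i) $j_0$ times gives $F_a(\ell_a')\le\theta^2\kappa\lambda_a/16$. Now sum over the at most $2/(\theta^2\lambda_a)$ components of $E$. ∎

### C. Comparing Two Sets of Reference Letters

The data of Definition 3 depend on $S$. We fix one choice for each $S$, and write $\lambda_a(S)$ for the cluster mass. The number of arcs in a set $E$ and the masses $P_a^\sigma(E)$ do not depend on the coordinates. This allows us to apply parts (iii) and (iv) of Lemma 5 with different reference sets.

*Proof of Theorem 2.* By Lemma 1, it is enough to bound the number of letters in a system in terms of $\theta$. Put $m=\lceil200\Delta_*/\kappa^2\rceil$, and note that $m\ge\Delta+3\Delta\theta^{-4}$.

*Step 1: choosing the letters.* Let $S$ be an $m$-set of letters, and let $a,a'\notin S$ be distinct. We define the *type of $\{a,a'\}$ relative to $S$* in the $S$-coordinates. If one of the two letters is not sharp, the type is a special symbol. Otherwise the type records, for each side $\sigma$, whether $a$ and $a'$ are linked on that side, together with the integer
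$$
\Bigl\lfloor100\,\kappa^{-2}\int_{\mathbb T}\rho_a^\sigma\rho_{a'}^\sigma\Bigr\rfloor .
$$
The integral lies in $[0,2\Delta_*]$, so the number of types is bounded in terms of $\theta$.

Order the letters. Color each $(m+2)$-set by two types: that of its two smallest letters relative to the other $m$, and that of its two largest letters relative to the other $m$. Let $N(\varepsilon)$ be the number of letters that guarantees, by Ramsey's theorem, a monochromatic set of size $3m$. Suppose that the system has at least $N(\varepsilon)$ letters. Split a monochromatic set of size $3m$ into three consecutive $m$-sets
$$
S^-<Z<S^+ .
$$

All pairs in $S^-\cup Z$ have the same type relative to $S^+$. By Lemma 5(i) and (ii), one of these pairs consists of linked sharp letters. So, relative to $S^+$, all letters of $S^-\cup Z$ are sharp, and there is a side on which every two of them are linked. The same holds for $Z\cup S^+$ relative to $S^-$.

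Consider the cluster masses $\lambda_a(S^+)$ for $a\in S^-\cup Z$, and $\lambda_a(S^-)$ for $a\in Z\cup S^+$. Let $\lambda$ be the largest of all these numbers. The roles of $S^-$ and $S^+$ are now symmetric, so we may assume that $\lambda=\lambda_{a_0}(S^+)$ with $a_0\in S^-\cup Z$. Let $\sigma$ be a side on which all letters of $S^-\cup Z$ are linked relative to $S^+$.

*Step 2: a set that distinguishes $Z$ from $S^+$.* Apply Lemma 5(iii) to $a_0$ in the $S^+$-coordinates. Every letter of $Z$ is linked to $a_0$ on side $\sigma$ and has cluster mass at most $\lambda$. We obtain a union $E$ of at most $2/(\theta^2\lambda)$ arcs with
$$
P_Z^\sigma(E)-P_{S^+}^\sigma(E)>\kappa/2. \tag{8}
$$

*Step 3: no such set exists.* Pass to the $S^-$-coordinates, and carry $E$ along. Let $\rho_Z$ and $\rho_{S^+}$ be the averages over $Z$ and over $S^+$ of the functions $\rho_a^\sigma$ defined relative to $S^-$.

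All pairs in $Z\cup S^+$ have the same type. So the inner products of these functions for distinct letters lie in one interval $[g,g+\kappa^2/100]$ with $g\ge0$. Each squared norm is at most $2\Delta_*$. Expanding the square gives
$$
\|\rho_Z-\rho_{S^+}\|_2^2\le\frac{4\Delta_*}{m}+2\Bigl(g+\frac{\kappa^2}{100}\Bigr)-2g\le\frac{\kappa^2}{25}.
$$
Every $a\in Z\cup S^+$ has $\lambda_a(S^-)\le\lambda$, so Lemma 5(iv) applies to $a$ and $E$. With the Cauchy–Schwarz inequality, we get
$$
\bigl|P_Z^\sigma(E)-P_{S^+}^\sigma(E)\bigr|\le\frac\kappa8+\frac\kappa8+\frac\kappa5<\frac\kappa2 .
$$
This contradicts (8). ∎

## V. Bounds on $\delta^*(q,b)$ for Arbitrary $q$ and $b$

We now prove the main result.

**Theorem 3.** *Let $q\ge2$, $b\ge1$ and $k=q^b$. For every $0<\varepsilon\le1$, with $N(\varepsilon)$ as in Theorem 2,*
$$
1-\frac{2}{k+\sqrt k}\le\delta^*(q,b)\le1-\frac{2}{(1+\varepsilon)k+2N(\varepsilon)} .
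$$
*In particular, $\delta^*(q,b)=1-(2+o(1))q^{-b}$ as $q^b\to\infty$.*

A code controls the common subsequences of two words of equal length, while Definition 1 concerns substrings of all lengths. We pass from one to the other through a stationary source.

Let $T$ be the shift on $\Sigma_k^{\mathbb Z}$. For a stationary probability measure $\nu$, let $\mathbf X,\mathbf Y$ be independent with law $\nu$, and put
$$
\gamma_\ell(\nu)=\frac1\ell\,\mathbb E\operatorname{LCS}(\mathbf X_{[\ell]},\mathbf Y_{[\ell]}),\qquad \gamma(\nu)=\lim_{\ell\to\infty}\gamma_\ell(\nu).
$$
The limit exists by superadditivity. We write $\nu(a)$ for the probability that $X_1=a$.

### A. From a Code to an Ergodic Source

**Lemma 6.** *If $R_{k,1}(\delta)>0$, then some stationary ergodic measure $\nu$ on $\Sigma_k^{\mathbb Z}$ has $\gamma(\nu)\le1-\delta$.*

*Proof.* There is $R_0>0$ such that, for infinitely many $n$, some code in $\Sigma_k^n$ has at least $2^{R_0n}$ codewords and pairwise LCS below $(1-\delta)n$. Extend each codeword periodically. For every $\ell\ge1$, choose an integer $H_\ell\ge\ell$ with
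$$
k^\ell\log_2(H_\ell+1)/H_\ell\le2^{-\ell-1}R_0 .
$$
Split an initial part of $[n]$ into $\lfloor n/H_\ell\rfloor$ intervals of length $H_\ell$. For each interval and each word of length $\ell$, count the occurrences of that word that start in the interval. The *record* of a codeword is the list of these counts over all $\ell$.

There are at most $2^{R_0n/2}$ records, so two distinct codewords $\mathbf x,\mathbf y$ have the same record. Along a subsequence of lengths, the uniform distribution on the $n$ shifts of $\mathbf x$ converges weakly to a stationary measure $\mu$.

Fix $\ell$ and $H$. For a sequence $\mathbf z$, let $e_H(\mathbf z)$ be the empirical distribution of the $H$ words $\mathbf z_{[h+1:h+\ell]}$, $0\le h<H$. For distributions $e,e'$ on $\Sigma_k^\ell$, let $G(e,e')\in[0,1]$ be the expected LCS of independent words with these laws, divided by $\ell$. Since the records agree,
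$$
\|e_H(T^i\mathbf x)-e_H(T^i\mathbf y)\|_1\le4H_\ell/H\qquad(0\le i\le n-H). \tag{9}
$$

Fix $0\le h,h'<H$, and let $i$ run through one residue class modulo $\ell$ in $[0:n-H-\ell]$. Common subsequences of the pairs $\mathbf x_{[i+h+1:i+h+\ell]}$ and $\mathbf y_{[i+h'+1:i+h'+\ell]}$ concatenate to a common subsequence of the two codewords. Averaging over $h$, $h'$ and the residue class gives
$$
\sum_{i=0}^{n-H-\ell}G\bigl(e_H(T^i\mathbf x),e_H(T^i\mathbf y)\bigr)\le(1-\delta)n .
$$
Use (9), divide by $n$, and let $n\to\infty$ along the subsequence. We obtain
$$
\int G\bigl(e_H(\mathbf z),e_H(\mathbf z)\bigr)\,d\mu(\mathbf z)\le1-\delta+4H_\ell/H .
$$

Let $\mu=\int\nu\,d\tau(\nu)$ be the ergodic decomposition. Letting $H\to\infty$ and using Birkhoff's theorem gives $\int\gamma_\ell(\nu)\,d\tau(\nu)\le1-\delta$. Letting $\ell\to\infty$ gives $\int\gamma(\nu)\,d\tau(\nu)\le1-\delta$ by bounded convergence. Some ergodic component therefore satisfies the bound. ∎

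### B. From an Ergodic Source to Periodic Sequences

**Lemma 7.** *Let $\nu$ be stationary and ergodic, and let $\eta>0$. Then there are two periodic $(\gamma(\nu)/2+\eta)$-separated sequences in each of which every letter $a$ has frequency at least $\nu(a)-\eta$.*

*Proof.* Write $\gamma=\gamma(\nu)$. For positive integers $r,s$, Kingman's theorem for $T^r\times T^s$ shows that
$$
g(r,s)=\lim_{h\to\infty}\frac1h\operatorname{LCS}(\mathbf X_{[rh]},\mathbf Y_{[sh]})
$$
exists almost surely and in mean. Shifting only $\mathbf X$, or only $\mathbf Y$, changes the LCS by at most one. So the limit is invariant under each shift separately. By ergodicity and Fubini's theorem, it is almost surely constant.

Since $\mathbf X$ and $\mathbf Y$ have the same law, $g(r,s)=g(s,r)$. Concatenating common subsequences and taking expectations gives
$$
2g(r,s)=g(r,s)+g(s,r)\le g(r+s,r+s)=(r+s)\gamma. \tag{10}
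$$

Fix an integer $m\ge3/\eta$, and let $L=mh$. By (10), stationarity and Birkhoff's theorem, the following both hold with probability tending to one as $h\to\infty$.

- Every letter $a$ has frequency at least $\nu(a)-\eta$ in $\mathbf X_{[L]}$ and in $\mathbf Y_{[L]}$.
- Cut $\mathbf X_{[L]}$ and $\mathbf Y_{[L]}$ into $m$ blocks of length $h$. Any substrings $\mathbf x'$ and $\mathbf y'$ made of whole blocks satisfy $\operatorname{LCS}(\mathbf x',\mathbf y')\le\frac\gamma2(|\mathbf x'|+|\mathbf y'|)+h$.

Fix such an outcome. Any substring can be enlarged to whole blocks by adding fewer than $2h$ symbols. So the last inequality holds for all substrings of $\mathbf X_{[L]}$ and $\mathbf Y_{[L]}$, with $3h$ in place of $h$.

Extend both words periodically, and let $\mathbf x',\mathbf y'$ be substrings of the extensions. Cut a common subsequence wherever it passes the end of a period in either sequence. This gives at most $(|\mathbf x'|+|\mathbf y'|)/L+3$ pieces, which span disjoint intervals of each sequence. Hence
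$$
\operatorname{LCS}(\mathbf x',\mathbf y')\le\Bigl(\frac\gamma2+\frac3m\Bigr)(|\mathbf x'|+|\mathbf y'|)+9h,
$$
as required. ∎

**Corollary 1.** *For every $0<\varepsilon\le1$, every stationary ergodic measure $\nu$ on $\Sigma_k^{\mathbb Z}$ satisfies*
$$
\gamma(\nu)\ge\frac{2}{(1+\varepsilon)k+2N(\varepsilon)} .
$$

*Proof.* Write $\gamma=\gamma(\nu)$. Matching only the letter $a$ shows that $\nu(a)\le\gamma$ for every $a$. By Lemma 7 and Theorem 2, fewer than $N(\varepsilon)$ letters have $\nu(a)\ge(1+\varepsilon)(\gamma/2+\eta)+\eta$. Sum over the letters and let $\eta\to0$. This gives $1\le N(\varepsilon)\gamma+(1+\varepsilon)k\gamma/2$. ∎

*Proof of Theorem 3.* By Theorem 1, $\delta^*(q,b)=\delta^*(k,1)$. The lower bound is then (1). If $R_{k,1}(\delta)>0$, then Lemma 6 and Corollary 1 give $1-\delta\ge2/((1+\varepsilon)k+2N(\varepsilon))$, which proves the upper bound. For the last assertion, let $k\to\infty$ and then $\varepsilon\to0$. ∎

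**Remark 1.** Some assumption on the size of the code is needed. For any fixed number of words, one can arrange that all pairwise common subsequences have length at most $(1/k+o(1))n$ as $n\to\infty$ [12]. For ergodic sources, (1), Lemma 6 and Corollary 1 show that the infimum of $\gamma(\nu)$ is $(2+o(1))/k$ as $k\to\infty$. The uniform memoryless source has the much larger value $(2+o(1))/\sqrt k$ [13].

**Remark 2.** We compare Theorem 3 with [1]. Fix $q$ and $b$, and let $t=\lfloor\delta n/b\rfloor$ with $1-1/q<\delta<1$.

1. The linear programming bounds of [1] need $n\ge2tb$, and the combinatorial bound needs $q\ge n-tb$. In the sphere-packing bound [1, Theorem 6], the first term is below $q^{n-tb}$ only if the parameter $r$ there exceeds $(t-1)b$. The second term is then $(1-o(1))q^n$.

2. Let $\varepsilon>0$, and let $q^b$ be sufficiently large in terms of $\varepsilon$. By Theorem 3, the bound $q^{n-tb}$ can be replaced by $2^{o(n)}$ whenever $1-\delta\le(2-\varepsilon)q^{-b}$.

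3. For every $q$ and $b$, no bound of the form $2^{o(n)}$ holds when $1-\delta\ge2q^{-b}$.

## VI. Conclusion and Further Research

We showed that $b$-burst deletions over $q$ letters have the same zero-rate threshold as ordinary deletions over $q^b$ letters, and that this threshold is $1-(2+o(1))q^{-b}$ as $q^b\to\infty$. In this limit, the codes of Bukh, Guruswami and Håstad, with their letters repeated, need the smallest possible fraction of surviving symbols up to a factor $1+o(1)$.

The following questions remain open.

- Is (1) an equality for every $k$? This would follow if any two periodic $c$-separated sequences satisfied $\sum_a(f_a-c)_+^2\le c^2$, where $f_a$ is the smaller of the two frequencies of $a$. We have not proved this inequality. The first case with $b>1$ is $\delta^*(2,2)$, for which (1) and Theorem 1 give the lower bound $2/3$.
- Can $N(\varepsilon)$ be taken polynomial in $1/\varepsilon$? The inequality above would give $N(\varepsilon)=O(\varepsilon^{-2})$.
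- How large can a code be beyond the threshold? Our argument gives only $2^{o(n)}$.
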